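\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\JJ}{\mathbf{J}}

\begin{document}

\title[Jacobi methods beyond the generalized serial strategies]
{Convergence of complex Jacobi methods beyond the generalized serial strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We extend the convergence theorem of Hari and Begovi\'c Kova\v{c} for the complex Jacobi method from the generalized serial pivot strategies to a strictly larger class. The class is generated by what we call peelable orderings. These include all serial orderings with permutations and the orderings given by all primitive sorting networks. Let $A$ be Hermitian of order $n$, let $S(\cdot)$ be the off-norm, and let the cosines of all rotations be at least $\nu>0$. We prove that $S^2(A')\leq(1-\nu^{4\binom n3})S^2(A)$, where $A'$ results from one sweep of a peelable ordering, or from three sweeps of any weakly equivalent ordering. The same holds for the block method and the block off-norm. The bound comes from an exact determinant formula for Jacobi operators. For element-wise Jacobi annihilators and $0<\nu\leq1/\sqrt3$, we also show that a cyclic strategy contracts over every $n(n-1)/2$ consecutive steps if and only if it comes from a primitive sorting network. The Cholesky--Jacobi method is shown to be globally convergent under the new strategies.
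\end{abstract}

\maketitle

\section{Introduction}

Given a Hermitian matrix $A$ of order $n$, partitioned into $m\times m$ blocks with square diagonal blocks, a Jacobi method forms the sequence
\begin{equation}\label{method}
A^{(k)}=U_k^*A^{(k-1)}U_k,\quad k\geq1,\qquad A^{(0)}=A.
\end{equation}
The unitary matrix $U_k$ acts on two block indices $i=i_k$ and $j=j_k$, and it makes the blocks $(i,j)$ and $(j,i)$ of $A^{(k)}$ zero. In the \emph{element-wise} case $m=n$, the standard choice is the plane rotation with the nontrivial part
\begin{equation}\label{rotation}
\begin{bmatrix}\cos\phi_k&-e^{\imath\alpha_k}\sin\phi_k\\ e^{-\imath\alpha_k}\sin\phi_k&\cos\phi_k\end{bmatrix}
\end{equation}
and $|\phi_k|\leq\pi/4$. Progress is measured by the off-norm $S(A^{(k)})$, the Frobenius norm of the part of $A^{(k)}$ outside the diagonal blocks.

Forsythe and Henrici~\cite{FH} proved convergence under the row- and column-cyclic strategies when $|\cos\phi_k|\geq\nu>0$. Further orderings were treated by Hansen~\cite{Han}, Nazareth~\cite{Naz}, and Shroff and Schreiber~\cite{SS}. Drma\v{c}~\cite{Drm} found the block form of the cosine condition. The generalized serial strategies were introduced in~\cite{HB17}. For them, Hari and Begovi\'c Kova\v{c}~\cite[Theorem~3.6, Corollary~3.7]{HB} showed that $d+1$ sweeps of the complex method reduce the off-norm by a fixed factor. Here $d$ counts the shifts that link the ordering to a serial ordering with permutations. The strongest form of this theorem that we know is its block version~\cite[Theorem~4.1]{BH24}, which has the same strategies and the same number of sweeps. Other results cover the de Rijk strategy~\cite{Har25} and all cyclic strategies for real matrices of order four~\cite{BH18}.

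In this paper we enlarge the class of strategies and remove the dependence on $d$. We define \emph{peelable} orderings. Under the cosine condition, and for every block partition, we prove
\[
S^2(A')\leq\Big(1-\nu^{4\binom n3}\Big)S^2(A).
\]
The matrix $A'$ is obtained by one sweep if the ordering is peelable, and by three sweeps if it is weakly equivalent to a peelable one. The second case includes all generalized serial strategies.

The most notable new strategies are the following. Write $1,\ldots,m$ in a row. At each step take any two neighbours that have not yet been used together, use them as the pivot pair, and exchange them. Every such \emph{sorting ordering} is peelable. Up to weak and permutation equivalence there are at least $2^{m^2/6-O(m\log m)}$ sorting orderings, and only $2^{O(m\log m)}$ of them are generalized serial. In the element-wise case we improve their constant to $1-n^{-18}\nu^{4n^2}$. We also prove a converse in that case. For $0<\nu\leq1/\sqrt3$, sorting orderings are, up to relabelling, the only ones for which every product of $n(n-1)/2$ consecutive Jacobi annihilators with cosines at least $\nu$ is a strict contraction.

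The gain lies in the strategies and in the number of sweeps. We do not improve the known constants for serial orderings. For comparison, the proof of~\cite[Theorem~3.1]{HB} gives $1-\nu^{n^2+O(n)}$ for fixed $\nu<1$.

Our main tool is a product formula for $\det(I-\cJ^*\cJ)$, where $\cJ$ is a Jacobi operator. For element-wise sorting orderings it is a form of the Jacobian formula for coordinates on flag manifolds attached to reduced words, due to Lu~\cite{Lu}; see also~\cite{Pic}. To our knowledge, its connection with Jacobi operators is new, as is its extension to peelable orderings and to blocks. Our proof does not use these works.

Section~\ref{sec:method} introduces the Jacobi operators and proves the three-sweep bound for weakly equivalent orderings. Section~\ref{sec:conv} contains the convergence theorem and the results on sorting orderings. Section~\ref{sec:pgep} treats the positive definite generalized eigenvalue problem.

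\section{Complex Jacobi method}\label{sec:method}

Fix block sizes $n_1,\ldots,n_m$ with sum $n$, where $m\geq2$. Let $\cP_m$ be the set of the $M=m(m-1)/2$ unordered pairs of distinct indices from $\{1,\ldots,m\}$. We write $ij$ for $\{i,j\}$. A \emph{sequence} of pairs will have no repetitions, and an \emph{ordering} is a sequence that contains all of $\cP_m$. A cyclic strategy repeats one ordering, and each pass through it is a \emph{sweep}. The \emph{partner list} of $i$ in a sequence lists the indices $j$ in the order in which the pairs $ij$ occur.

We use the relations from~\cite{SS,HB17}. Two orderings are
\begin{itemize}
\item[(i)] \emph{equivalent} if they are connected by transpositions of adjacent disjoint pairs, which happens exactly when they have the same partner lists;
\item[(ii)] \emph{shift-equivalent} if they are concatenations $[\cO_1,\cO_2]$ and $[\cO_2,\cO_1]$, where $\cO_1$ may be empty;
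\item[(iii)] \emph{weakly equivalent} if they are connected by a chain of relations (i) and (ii);
\item[(iv)] \emph{permutation equivalent} if they differ by a relabelling of the indices.
\end{itemize}
A \emph{column-wise ordering with permutations} takes the columns $j=2,\ldots,m$ in turn, and the pairs $ij$, $i<j$, of each column in any order. The \emph{serial orderings with permutations} of~\cite{HB} arise from these by reading backwards, by the relabelling $i\mapsto m+1-i$, or by both. The \emph{generalized serial} orderings arise from those by weak and permutation equivalence.

\subsection{Jacobi annihilators and operators}

These operators go back to Henrici and Zimmermann~\cite{HZ}. We use the versions from~\cite{HB,BH24}, but let them act on matrices instead of vectors.

Let $\cX$ be the space of complex $n\times n$ matrices with zero diagonal blocks, with the Frobenius inner product. For $e=ij$, the \emph{pivot submatrix} of a matrix $X$ consists of the blocks $X_{ii},X_{ij},X_{ji},X_{jj}$. Let $\Pi_eX$ keep these four blocks and replace all others by zero. A matrix is \emph{$e$-elementary} if it agrees with the identity outside its pivot submatrix.

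For a unitary $ij$-elementary matrix $U$ we have $U_{ii}^*U_{ii}=I-U_{ji}^*U_{ji}$ and $U_{jj}U_{jj}^*=I-U_{ji}U_{ji}^*$. Hence $U_{ii}$ and $U_{jj}$ have the same singular values, apart from ones. We call these singular values the \emph{cosines} of $U$, and we set
\[
c(U)=|\det U_{ii}|=|\det U_{jj}|.
\]
For the rotation~\eqref{rotation}, $c(U)=|\cos\phi_k|$.

\begin{Definition}
The Jacobi annihilator of a unitary $e$-elementary matrix $U$ is the operator
\[
\cR_e(U):\cX\to\cX,\qquad \cR_e(U)X=(I-\Pi_e)(U^*XU).
\]
A Jacobi operator for the ordering $\cO=e_1,\ldots,e_M$ is a product $\cJ=\cR_M\cdots\cR_1$ with $\cR_k=\cR_{e_k}(U_k)$. For $0<\nu\leq1$, the set $\JJ_{\cO}^{\nu}$ consists of those products in which all cosines of all $U_k$ are at least $\nu$.
\end{Definition}

A step of~\eqref{method} acts on the off-diagonal part of the matrix as $\cR_{i_kj_k}(U_k)$. Annihilators of disjoint pairs commute. On $\cX$, the maps $\Pi_e$ are mutually orthogonal projections with sum $I$, and
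\begin{equation}\label{partial}
\cR_k^*\cR_k=\cR_k\cR_k^*=I-\Pi_{e_k}.
\end{equation}
Define
\[
\Phi=\sum_{k=1}^M\Pi_{e_k}\cR_{k-1}\cdots\cR_1,\qquad
\Psi=\sum_{k=1}^M\cR_M\cdots\cR_{k+1}\Pi_{e_k}.
\]
Thus $\Phi X$ records the pivot blocks met during the sweep. By~\eqref{partial}, the sums for $\Phi^*\Phi$ and $\Psi\Psi^*$ telescope, and
\begin{equation}\label{gram}
I-\cJ^*\cJ=\Phi^*\Phi,\qquad I-\cJ\cJ^*=\Psi\Psi^*.
\end{equation}

The next proposition replaces the $d+1$ factors of~\cite[Proposition~2.7]{HB} by three. The function $h$ in its proof is a height function of the kind used for reorientations of acyclic graphs, cf.~\cite{Pre}.

\begin{Proposition}\label{prop:three}
Let $\cO$ and $\cO'$ be weakly equivalent, and let $\|\cJ'\|_2\leq\mu$ for all $\cJ'\in\JJ_{\cO'}^{\nu}$. Then $\|\cJ_3\cJ_2\cJ_1\|_2\leq\mu$ for all $\cJ_1,\cJ_2,\cJ_3\in\JJ_{\cO}^{\nu}$.
\end{Proposition}

\begin{proof}
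Repeat both orderings infinitely in both directions. Let $(e,t)$, $t\in\mathbb Z$, denote the occurrence of $e$ in sweep $t$. There is a function $h:\cP_m\to\mathbb Z$ such that the bijection
\[
(e,t)\mapsto(e,t+h(e)),
\]
from the occurrences for $\cO'$ to those for $\cO$, preserves the order of any two occurrences whose pairs intersect. Indeed, for equivalent orderings take $h=0$. For $\cO=[\cO_1,\cO_2]$ and $\cO'=[\cO_2,\cO_1]$, take $h=1$ on $\cO_1$ and $h=0$ on $\cO_2$. Along a chain, add these functions.

Suppose that $e$ and $f$ intersect and that $e$ precedes $f$ in $\cO'$. For $\cO'$, the occurrence $(f,0)$ lies between $(e,0)$ and $(e,1)$. So for $\cO$, the occurrence $(f,h(f))$ lies between $(e,h(e))$ and $(e,h(e)+1)$. This gives $|h(e)-h(f)|\leq1$. Any two disjoint pairs intersect a common third pair. After adding a constant to $h$, we may therefore assume that its values lie in $\{1,2,3\}$.

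The annihilators in $\cJ_3\cJ_2\cJ_1$ correspond to the occurrences $(e,t)$, $1\leq t\leq3$. Sort them according to the order of $(e,t-h(e))$ for $\cO'$, by transposing adjacent factors that are in the wrong order. Such factors belong to disjoint pairs, so the product does not change. The $M$ factors with $t=h(e)$ become consecutive and form an element of $\JJ_{\cO'}^{\nu}$. All other factors have norm at most one.
\end{proof}

\section{Convergence under peelable pivot strategies}\label{sec:conv}

Equivalence keeps every partner list, while reading an ordering backwards reverses every list. We allow the cases in between.

\begin{Definition}\label{def:peel}
Let $T\subseteq\{1,\ldots,m\}$, and let $\cQ$, $\cQ'$ be sequences made of the same pairs. We call $\cQ'$ a \emph{$T$-reverse} of $\cQ$ if the partner lists of the indices in $T$ are reversed and all other partner lists are unchanged. A sequence is \emph{peelable} if it can be turned into the empty sequence by operations of two kinds:
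\begin{itemize}
\item[(P1)] replace the sequence by a $T$-reverse, for some $T$ for which one exists;
\item[(P2)] delete a pair which is the last pair containing one of its indices and the first pair containing the other.
\end{itemize}
An ordering, or its cyclic strategy, is \emph{generalized peelable} if it is weakly equivalent to a peelable ordering.
\end{Definition}

Relabelling and reading backwards preserve peelability. In a column-wise ordering with permutations, the first pair $im$ of the last column is the last pair containing $i$ and the first containing $m$. So (P2) alone removes the last column pair by pair, then the column before it, and so on. Consequently, serial orderings with permutations are peelable, and \emph{every generalized serial ordering is generalized peelable}.

Given an ordering, we say that an index $r$ \emph{lies between} two other indices $i$ and $j$ if exactly one of the pairs $ir$, $jr$ precedes $ij$. Among any three indices, exactly one lies between the other two. Put
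\[
w(ij)=\sum_{r\text{ between }i\text{ and }j}n_r,\qquad
\gamma_{n,\nu}=1-\nu^{4\binom n3}.
\]

\begin{Theorem}\label{tm:main}
Let the block sizes be arbitrary and let $0<\nu\leq1$.
\begin{itemize}
\item[(i)] If the ordering $\cO=e_1,\ldots,e_M$ is peelable, then every Jacobi operator $\cJ=\cR_{e_M}(U_M)\cdots\cR_{e_1}(U_1)$ satisfies
\begin{equation}\label{det}
\det(I-\cJ^*\cJ)=\prod_{k=1}^M c(U_k)^{4w(e_k)}.
\end{equation}
If $\cJ\in\JJ_{\cO}^{\nu}$, then $\|\cJ\|_2^2\leq\gamma_{n,\nu}<1$.
\item[(ii)] If $\cO$ is generalized peelable, then $\|\cJ_3\cJ_2\cJ_1\|_2^2\leq\gamma_{n,\nu}$ for all $\cJ_1,\cJ_2,\cJ_3\in\JJ_{\cO}^{\nu}$.
\end{itemize}
\end{Theorem}

For the proof we have to work with nonunitary transformations. Call an $ij$-elementary matrix $F$ \emph{regular} if $F$, $F_{ii}$ and $F_{jj}$ are nonsingular. Let $\cQ=e_1,\ldots,e_q$ be a sequence, and let $F_k$, $G_k$ be $e_k$-elementary matrices. For $X_0\in\cX$ set
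\begin{equation}\label{twosided}
X_k=(I-\Pi_{e_k})(F_kX_{k-1}G_k^{\top}),\qquad
\Phi X_0=\sum_{k=1}^q\Pi_{e_k}X_{k-1}.
\end{equation}
For an ordering, $F_k=U_k^*$ and $G_k=U_k^{\top}$, this is the map $\Phi$ of Section~\ref{sec:method}. We call $\cQ$ \emph{independent} if
\[
\dim\ker\Phi=2\sum_{ij\in\cP_m\setminus\cQ}n_in_j
\]
for every choice of regular $F_k$ and $G_k$.

\begin{Lemma}\label{lm:indep}
Every peelable sequence is independent.
\end{Lemma}

\begin{proof}
The empty sequence is independent. We show that independence is preserved by (P1) and by the inverse of (P2). First we describe $\ker\Phi$ in a way that does not refer to the direction of time.

\smallskip
\emph{The kernel.} Represent each index $i$ by a wire. The pairs of $\cQ$ are crossings of two wires, and they occur on each wire in the order given by $\cQ$. They cut the wires into segments. Each wire has an initial and a final segment, which coincide if it has no crossing. After $k$ steps, one segment of each wire is current.

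An \emph{$F$-flow} $x$ assigns a vector $x(a)\in\C^{n_i}$ to each segment $a$ of each wire $i$, subject to
\begin{equation}\label{flow}
\begin{bmatrix}x_i^+\\x_j^+\end{bmatrix}
=\begin{bmatrix}F_{ii}&F_{ij}\\F_{ji}&F_{jj}\end{bmatrix}
\begin{bmatrix}x_i^-\\x_j^-\end{bmatrix},\qquad F=F_k,
\end{equation}
at every crossing $e_k=ij$. The signs $-$ and $+$ mark the values just before and just after the crossing. Let $V$ be the space of $F$-flows and $W$ the space of $G$-flows. For $X\in V\otimes W$ and segments $a,b$, define the matrix $X(a,b)$ by linear extension of
\[
(x\otimes y)(a,b)=x(a)y(b)^{\top}.
\]

A flow is determined by its values on the initial segments, and these values are arbitrary. This identifies $V\otimes W$ with $\C^{n\times n}$. The blocks of
\[
X^{[k]}=F_k\cdots F_1X(G_k\cdots G_1)^{\top}
\]
are then the matrices $X(a,b)$ with $a$ and $b$ current after $k$ steps. By~\eqref{twosided}, $X\in\ker\Phi$ if and only if $X$ has zero diagonal blocks and $\Pi_{e_k}X^{[k-1]}=0$ for all $k$. The outgoing values at a crossing are linear functions of the incoming ones. Therefore
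\begin{equation}\label{kernel}
\ker\Phi=\{X\in V\otimes W:\ X(a,b)=0\text{ if }a=b\text{ or }a,b\text{ meet at a crossing}\}.
\end{equation}

\smallskip
\emph{Operation \textup{(P1)}.} A sequence and its $T$-reverse have the same wires, segments and crossings. Only the directions of the wires in $T$ differ. For regular $F$, relation~\eqref{flow} is equivalent to
\[
\begin{bmatrix}x_i^-\\x_j^+\end{bmatrix}
=\begin{bmatrix}F_{ii}^{-1}&-F_{ii}^{-1}F_{ij}\\
F_{ji}F_{ii}^{-1}&F_{jj}-F_{ji}F_{ii}^{-1}F_{ij}\end{bmatrix}
\begin{bmatrix}x_i^+\\x_j^-\end{bmatrix}.
\]
This is the principal pivot transform, see~\cite{Tsa}. The new matrix has determinant $\det F_{jj}/\det F_{ii}$. Its diagonal blocks have determinants $1/\det F_{ii}$ and $\det F/\det F_{ii}$. So it is regular again.

Apply this transform to $F_k$ and $G_k$ at every crossing, once for each of its wires that belongs to $T$. Any regular matrices for one of the two sequences then give regular matrices for the other, with the same spaces $V$ and $W$. By~\eqref{kernel}, the two kernels have the same dimension. Thus (P1) preserves independence.

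\smallskip
\emph{The inverse of \textup{(P2)}.} Let $\cQ=[\cQ_1,\cQ_2]$ be independent, where $j$ does not occur in $\cQ_1$ and $i$ does not occur in $\cQ_2$. Choose regular matrices for $\cQ'=[\cQ_1,ij,\cQ_2]$, and use the same matrices for the pairs of $\cQ$. Let $\Phi'$ and $\Phi$ be the corresponding maps.

In the diagram of $\cQ$, let $a$ be the final segment of wire $i$ and $b$ the initial segment of wire $j$. The diagram of $\cQ'$ has one more crossing, at which $x_i^-=x(a)$ and $x_j^+=x(b)$. It also has two more segments, which carry $x_i^+$ and $x_j^-$ and meet no other crossing. Since $F_{jj}$ is nonsingular, \eqref{flow} determines $x_j^-$ and $x_i^+$ linearly from $x(a)$ and $x(b)$, and it puts no condition on the latter. The same holds for $G$-flows. Hence the two diagrams have the same spaces of flows, and~\eqref{kernel} gives
\[
\ker\Phi'=\{X\in\ker\Phi:\ X(a,b)=0,\ X(b,a)=0\}.
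\]

It remains to show that $X(a,b)$ and $X(b,a)$ can be prescribed arbitrarily for $X\in\ker\Phi$, since the dimension then drops by exactly $2n_in_j$. Let $l$ be the length of $\cQ_1$. Both $a$ and $b$ are current after $l$ steps of $\cQ$. Choose $X$ so that $X^{[l]}$ has the prescribed blocks in positions $(i,j)$ and $(j,i)$, and zeros elsewhere.

No pair of $\cQ_2$ contains $i$. So for $k\geq l$, the nonzero blocks of $X^{[k]}$ are off-diagonal and lie in block row or column $i$. No pair of $\cQ_1$ contains $j$. So for $k\leq l$, they are off-diagonal and lie in block row or column $j$. It follows that $X$ has zero diagonal blocks and that all pivot submatrices along $\cQ$ vanish. Hence $X\in\ker\Phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm:main}]
Let $\cO$ be peelable. The map $\Phi$ from~\eqref{twosided} acts on $\cX$, and $\det\Phi$ is a polynomial in the entries of the pivot submatrices of all $F_k$ and $G_k$. Let $f$ be the product of the determinants of these $2M$ submatrices and of their diagonal blocks. By Lemma~\ref{lm:indep}, $\det\Phi\neq0$ wherever $f\neq0$.

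By Hilbert's Nullstellensatz, every irreducible factor of $\det\Phi$ divides $f$. Each such factor therefore depends on only one of the $2M$ matrices. If all $2M$ matrices equal $I$, then $\Phi=I$. Hence $\det\Phi$ is the product of the $2M$ values obtained by keeping one matrix and replacing all the others by $I$.

Keep only $F=F_k$, where $e_k=ij$. Then $\Phi$ changes only the blocks $X_{ir}$, $X_{jr}$ with $r\neq i,j$, and it acts separately for each $r$.
\begin{itemize}
\item If $ir$ and $jr$ both precede $ij$, it acts as the identity.
\item If both follow $ij$, it multiplies the two stacked blocks from the left by the pivot submatrix of $F$. This contributes $(\det F)^{n_r}$.
\item If only $ir$ precedes $ij$, it maps $(X_{ir},X_{jr})$ to $(X_{ir},F_{jj}X_{jr})$. This contributes $(\det F_{jj})^{n_r}$. If only $jr$ precedes $ij$, the contribution is $(\det F_{ii})^{n_r}$.
\end{itemize}
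For $F=U_k^*$, the product of these contributions has modulus $c(U_k)^{w(e_k)}$. The same calculation on the blocks $X_{ri}$, $X_{rj}$ applies to $G_k=U_k^{\top}$. Thus $|\det\Phi|=\prod_kc(U_k)^{2w(e_k)}$, and~\eqref{det} follows from~\eqref{gram}.

Now let $\cJ\in\JJ_{\cO}^{\nu}$. For $e_k=ij$ we have $c(U_k)\geq\nu^{n_i}\geq\nu^{n_in_j}$. Each triple of indices contributes to exactly one of the weights $w(ij)$, so
\[
\sum_{ij\in\cP_m}n_in_jw(ij)=\sum_{i<j<r}n_in_jn_r\leq\binom n3.
\]
The eigenvalues of $I-\cJ^*\cJ$ lie in $[0,1]$, so the smallest one is at least their product. Therefore
\[
1-\|\cJ\|_2^2\geq\det(I-\cJ^*\cJ)\geq\nu^{4\binom n3}.
\]
This proves (i). Part (ii) follows from (i) and Proposition~\ref{prop:three}.
\end{proof}

\begin{Corollary}\label{cor:method}
Apply the method~\eqref{method} to a Hermitian matrix $A$, with all cosines at least $\nu>0$. Let $A'$ be the result of one sweep of a peelable ordering, or of three sweeps of a generalized peelable ordering. Then
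\[
S^2(A')\leq\gamma_{n,\nu}S^2(A).
\]
The element-wise method with $|\phi_k|\leq\pi/4$ converges to a diagonal matrix under every generalized peelable strategy. It also does so if each sweep uses its own peelable ordering, which may depend on the iterates.
\end{Corollary}

\begin{proof}
Apply Theorem~\ref{tm:main} to the off-diagonal part of $A$. In the element-wise case take $\nu=1/\sqrt2$. Then $S(A^{(k)})$ is nonincreasing and tends to zero geometrically. Step $k$ changes two diagonal entries, each by $|\tan\phi_k|\,|a_{i_kj_k}^{(k-1)}|\leq S(A^{(k-1)})$. These changes are summable, so the diagonal converges too.
\end{proof}

\subsection{Sorting orderings and merged orderings}

We now give two families of peelable orderings that are easy to generate. For both we use the following criterion for the existence of a $T$-reverse.

\begin{Lemma}\label{lm:cut}
Let the indices be split into two sets $T$ and $T'$. Suppose that for every initial part of a sequence $\cQ$, with set of pairs $E$, the following conditions hold.
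\begin{itemize}
\item[(a)] If $a,a'\in T$, $b,b'\in T'$ and $ab',a'b\in E$, then $ab\in E$ or $a'b'\in E$.
\item[(b)] If the next pair of $\cQ$ is contained in one of the two sets, then its two indices have in $E$ the same partners from the other set.
\end{itemize}
Then $\cQ$ has a $T$-reverse.
\end{Lemma}

\begin{proof}
Form a directed graph on $E$. Join any two pairs that share an index by an arc. The arc points to the earlier pair if the common index is in $T$, and to the later pair if it is in $T'$. If the graph of the whole sequence is acyclic, any topological order of it is a $T$-reverse.

We prove by induction on $|E|$ that the graph is acyclic and has the following property:
\begin{itemize}
\item[$(*)$] if a directed path, possibly of length zero, leads from a pair containing $a\in T$ to a pair containing $b\in T'$, then $ab\in E$.
\end{itemize}
Let $e$ be the next pair. If $e\subseteq T$, then $e$ is a source and creates no cycle. Every new path starts at $e$. If it ends at a pair containing $b\in T'$, then its second vertex contains some $a'\in e$, and $a'b\in E$ by $(*)$. By (b), $ab\in E$ for both $a\in e$. The case $e\subseteq T'$ is symmetric.

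Let $e=ab$ with $a\in T$, $b\in T'$. The arcs into $e$ come from pairs containing $b$, and the arcs out of $e$ go to pairs containing $a$. By $(*)$, a cycle through $e$ would give $ab\in E$, which is false.

Finally, consider a path through $e$ from a pair containing $a'\in T$ to a pair containing $b'\in T'$. Its part before $e$ shows that $a'=a$ or $a'b\in E$. Its part after $e$ shows that $b'=b$ or $ab'\in E$. If $a'=a$ or $b'=b$, this gives $a'b'\in E\cup\{e\}$. Otherwise (a) and $ab\notin E$ give $a'b'\in E$.
\end{proof}

\begin{Definition}
An ordering is a \emph{sorting ordering} if, starting from the row $1,2,\ldots,m$ and exchanging the two indices of each pair in turn, we always exchange neighbours in the current row.

Let $T$, $T'$ be disjoint nonempty sets of indices. Let $\cO_T$, $\cO_{T'}$ be orderings of the pairs inside these sets, and let $\cB$ be an ordering of the pairs $ab$, $a\in T$, $b\in T'$, that satisfies condition \textup{(a)} of Lemma~\ref{lm:cut}. A concatenation of $\cO_T$, $\cO_{T'}$ and $\cB$, in any order, is a \emph{merge} of $\cO_T$ and $\cO_{T'}$. A \emph{merged ordering} is one built from single indices by repeated merges.
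\end{Definition}

Sorting orderings correspond to primitive sorting networks, that is, to reduced words for the longest permutation~\cite{Knu}. A pair $ij$ with $i<j$ has already occurred exactly when $j$ stands to the left of $i$. Until the row is decreasing, some two neighbours are still unused. So the pairs can be chosen freely during the computation, for example by the size of the pivots.

Building orderings recursively from two groups of indices is an idea of Nazareth~\cite{Naz}. Condition (a) is automatic if one group is a singleton, so serial orderings with permutations are merged orderings.

\begin{Theorem}\label{tm:examples}
Every sorting ordering is peelable. Every merge of two peelable orderings is peelable, and hence so is every merged ordering.
\end{Theorem}

\begin{proof}
Let $\cQ$ be an initial part of a sorting ordering, with last pair $ij$, $i<j$. Take $T=\{1,\ldots,i\}$ and let $T'$ be its complement. For $a\in T$ and $b\in T'$, we have $ab\in E$ exactly when $b$ is to the left of $a$. If $ab',a'b\in E$ and $ab\notin E$, the four indices stand in the order $b',a,b,a'$. Then $a'b'\in E$, which proves (a). Condition (b) holds because the next pair consists of neighbours.

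By Lemma~\ref{lm:cut}, $\cQ$ has a $T$-reverse. In it, $ij$ is the first pair containing $i$ and the last containing $j$, so it can be deleted. What remains is a $T$-reverse of $\cQ$ without its last pair. Induction on the length of $\cQ$ proves the first assertion.

Consider now a merge. By Lemma~\ref{lm:cut}, $\cB$ has a $T$-reverse. Reading these two sequences backwards as well, we see that $\cB$ has a $Z$-reverse for each $Z\in\{\emptyset,T,T',T\cup T'\}$. Include $T$ in $Z$ if $\cO_T$ follows $\cB$, and include $T'$ if $\cO_{T'}$ precedes $\cB$. The merge then has a $Z$-reverse
\[
[\tilde\cO_T,\tilde\cB,\tilde\cO_{T'}].
\]
Here $\tilde\cB$ is one of the four sequences just described, and the outer parts are $\cO_T$ and $\cO_{T'}$, possibly read backwards.

Another of the four sequences is a $T$-reverse of $\tilde\cB$. Delete the pairs of $\tilde\cB$ in the order in which they occur in that sequence. When its turn comes, each pair is the last one containing its index from $T$ and the first one containing its index from $T'$. So (P2) applies. Two peelable sequences on disjoint sets of indices remain, and we peel them one after the other.
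\end{proof}

To compare the two families, we need two well-known facts about sorting networks. We include their proofs.

\begin{Lemma}\label{lm:sorting}
\textup{(i)} An ordering is a sorting ordering if and only if $r$ lies between $i$ and $j$ whenever $i<r<j$.

\textup{(ii)} The set of orderings that are permutation equivalent to a sorting ordering is closed under weak equivalence.
\end{Lemma}

\begin{proof}
(i) When the neighbours $i$ and $j$ are exchanged, $r$ stands to the left of both or to the right of both. If $i<r<j$, exactly one of $ir$, $jr$ has then occurred.

Conversely, assume the condition. After any initial part of the ordering, and for $i<j$, declare $j$ to be left of $i$ if $ij$ has occurred, and $i$ to be left of $j$ otherwise. A cyclic triple $i<r<j$ would require that $ij$ has occurred while $ir$ and $jr$ have not, or the opposite. The condition excludes this. So we obtain a linear order at each stage. Consecutive orders differ on just one pair, and hence by an exchange of neighbours.

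(ii) Equivalence preserves the condition in (i). For shifts, it suffices to move the first pair $e$ to the end. Let $\rho$ be the row after the exchange of $e$. The other exchanges lead from $\rho$ to $m,\ldots,1$, where the indices of $e$ are neighbours again. So the shifted ordering is a sorting ordering once $\rho$ is relabelled as $1,\ldots,m$.
\end{proof}

\begin{Proposition}\label{prop:count}
Divide the orderings of $\cP_m$ into classes by weak and permutation equivalence together. At least $2^{m^2/6-O(m\log m)}$ classes contain a sorting ordering. At most $2^{O(m\log m)}$ of these contain a merged ordering. In particular, at most $2^{O(m\log m)}$ of them are generalized serial.
\end{Proposition}

\begin{proof}
Knuth~\cite[p.~37]{Knu} proved that there are at least $2^{m^2/6-O(m)}$ pairwise nonequivalent primitive sorting networks on $m$ elements. Weak equivalence only rotates the partner lists cyclically. So each class contains at most $m!\,m^m$ pairwise nonequivalent orderings, and the lower bound follows.

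Suppose that a class contains a sorting ordering and a merged ordering. By Lemma~\ref{lm:sorting}(ii) and a relabelling, it contains an ordering that is both. For this ordering, record the binary tree of merges and the order of concatenation at each merge. There are at most $(2m-3)!!\,6^{m-1}$ such records.

For any three indices, the record specifies one of their three pairs and tells whether it comes first or last among them. Lemma~\ref{lm:sorting}(i) specifies the middle pair. Thus the record determines the order of any two intersecting pairs, and so it determines the ordering up to equivalence.
\end{proof}

For a concrete example take the sorting ordering
\[
12,\ 34,\ 14,\ 24,\ 13,\ 15,\ 35,\ 25,\ 45,\ 23,\ 16,\ 26,\ 36,\ 46,\ 56.
\]
The partner lists of $1,\ldots,6$ are $24356$, $14536$, $41526$, $31256$, $13246$, $12345$. Any two indices are cyclic neighbours in exactly two lists. In a column-wise ordering with permutations, $5$ and $6$ are neighbours in four lists. Relabelling, reading backwards and weak equivalence preserve the existence of two indices that are cyclic neighbours in four lists. So this ordering is not generalized serial.

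\subsection{Sorting orderings in the element-wise case}

In this subsection $m=n$, so that $M=n(n-1)/2$. We first show that for sorting orderings the exponent of $\nu$ can be made quadratic in $n$, as it is for serial orderings. The factorization in the proof is the root subgroup factorization, cf.~\cite{Lu,Pic}.

\begin{Theorem}\label{tm:rate}
Let $m=n$, let $\cO$ be a sorting ordering, and let $\cJ\in\JJ_{\cO}^{\nu}$, $0<\nu\leq1$. Then
\[
\|\cJ\|_2^2\leq1-n^{-18}\nu^{4n^2}.
\]
\end{Theorem}

\begin{proof}
Write $e_k=i_kj_k$ with $i_k<j_k$, and let $E_{ij}$ be the matrix units. Call a matrix $k$-upper or $k$-lower if it is upper or lower triangular when the indices are ordered as in the row after $k$ exchanges. Set
\[
\mathcal L_k=\operatorname{span}\{E_{i_lj_l}:l\leq k\},\qquad
\mathcal L_k'=\operatorname{span}\{E_{i_lj_l}:l>k\}.
\]
Among the strictly $0$-upper matrices, $\mathcal L_k$ consists of the $k$-lower ones and $\mathcal L_k'$ of the $k$-upper ones. So both spaces are closed under multiplication, and they are orthogonal to each other.

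We claim that $Q_k=U_1\cdots U_k$ has a factorization
\begin{equation}\label{LU}
Q_k=L_kR_k,\qquad L_k=(I+z_1E_{i_1j_1})\cdots(I+z_kE_{i_kj_k}),
\end{equation}
with $R_k$ $k$-upper. Start with $L_0=R_0=I$, and let $i=i_k$, $j=j_k$. These indices are neighbours, so $R_{k-1}U_k$ is $k$-upper except for its entry $(i,j)$. Its entry $(j,j)$ is $(R_{k-1})_{jj}(U_k)_{jj}\neq0$. We remove the entry $(i,j)$ by subtracting $z_k$ times row $j$ from row $i$, and obtain $R_k$. This proves~\eqref{LU}.

In this step the modulus of the $j$th diagonal entry is multiplied by $c(U_k)$. The diagonal entries other than the $i$th and $j$th do not change, nor does the modulus of the determinant. So the modulus of the $i$th entry is divided by $c(U_k)$. For a set of $p$ indices, only the $p(n-p)$ pairs with exactly one index in the set affect the modulus of the product of its diagonal entries. This modulus is therefore at least $\nu^{n^2/4}$.

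In the order of the $k$th row, \eqref{LU} is the LU factorization of $Q_k$, and we have just bounded the leading principal minors from below. Each nonzero entry of $L_k$ and $R_k$ is a minor of the unitary matrix $Q_k$ divided by a leading principal minor. Also $L_k^{-1}=R_kQ_k^*$ and $R_k^{-1}=Q_k^*L_k$. Hence
\begin{equation}\label{beta}
\|L_k^{\pm1}\|_2,\ \|R_k^{\pm1}\|_2\leq\beta:=n\nu^{-n^2/4}.
\end{equation}

Let $Y\in\cX$ be skew-Hermitian. Define $\Omega_0=0$ and $\Omega_k=\cR_k\Omega_{k-1}+\Pi_{e_k}Y$. Then $\Omega_M=\Psi Y$ and $\Pi_{e_k}\Omega_k=\Pi_{e_k}Y$. The matrix $\Theta_k=\Omega_k-U_k^*\Omega_{k-1}U_k$ is skew-Hermitian and vanishes outside the pivot submatrix of $e_k$.

Replace every $U_k$ by $U_k\exp(t\Theta_k)$. For small real $t$ the factorizations~\eqref{LU} exist and are smooth in $t$. Let a dot denote the derivative at $t=0$. By induction, $Q_k^{-1}\dot Q_k=\Omega_k$. Put $\Lambda_k=L_k^{-1}\dot L_k\in\mathcal L_k$ and $K_k=L_k^{-1}L_M\in I+\mathcal L_k'$. Differentiating $Q_M=L_MR_M$, $L_M=L_kK_k$ and $Q_k=L_kR_k$, we get
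\begin{align*}
R_M\Omega_MR_M^{-1}&=\Lambda_M+\dot R_MR_M^{-1},\\
K_k\Lambda_MK_k^{-1}&=\Lambda_k+\dot K_kK_k^{-1},\\
\Omega_k&=R_k^{-1}\Lambda_kR_k+R_k^{-1}\dot R_k.
\end{align*}
In each of the first two lines, the two terms on the right are orthogonal. By~\eqref{beta},
\[
\|\Lambda_k\|_F\leq\beta^4\|\Lambda_M\|_F\leq\beta^6\|\Omega_M\|_F.
\]
In the third line, the last term is $k$-upper, while $\Omega_k$ is skew-Hermitian with zero diagonal. Comparing the strictly $k$-lower parts gives $\|\Omega_k\|_F\leq\sqrt2\,\beta^8\|\Omega_M\|_F$. Therefore
\[
\|Y\|_F^2=\sum_{k=1}^M\|\Pi_{e_k}\Omega_k\|_F^2\leq n^2\beta^{16}\|\Psi Y\|_F^2.
\]

Any $Y\in\cX$ equals $Y_1+\imath Y_2$ with skew-Hermitian $Y_1,Y_2\in\cX$, and then $\|Y\|_F^2=\|Y_1\|_F^2+\|Y_2\|_F^2$. Since $\Psi$ preserves skew-Hermitian matrices, the last inequality holds on all of $\cX$. By~\eqref{gram},
\[
1-\|\cJ\|_2^2=\sigma_{\min}^2(\Psi)\geq n^{-2}\beta^{-16}=n^{-18}\nu^{4n^2}.\qedhere
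\]
\end{proof}

By Lemma~\ref{lm:sorting}(ii), the bounds for a sorting ordering hold for any $M$ consecutive steps of its cyclic strategy, wherever they begin. This property characterizes sorting orderings.

\begin{Theorem}\label{tm:char}
Let $m=n$ and $0<\nu\leq1/\sqrt3$. For an ordering $\cO$ the following are equivalent.
\begin{itemize}
\item[(i)] $\cO$ is permutation equivalent to a sorting ordering.
\item[(ii)] $\|\cJ\|_2<1$ for every $\cO'$ shift-equivalent to $\cO$ and every $\cJ\in\JJ_{\cO'}^{\nu}$.
\end{itemize}
\end{Theorem}

\begin{proof}
Lemma~\ref{lm:sorting}(ii) and Theorem~\ref{tm:rate} show that (i) implies (ii). For $n\leq3$, (i) always holds by Lemma~\ref{lm:sorting}(i). Assume (ii) and $n\geq4$.

\smallskip
\emph{The case $n=4$.} Give two pairs the same letter if they are disjoint. An ordering becomes a word with three letters, each used twice. Up to cyclic shifts and renaming of the letters there are five such words, listed below.

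The first occurrences of the three letters either have a common index or form a triangle. The word and this alternative determine the ordering up to relabelling. The alternative is switched by transposing two adjacent pairs with the same letter. For the word $xyzxyz$ it is switched by a shift of length one, and for $xyxzyz$ by a shift of length three. Thus, up to shifts and relabelling, every ordering appears in the following table. The pairs in braces may come in either order.
\[
\begin{array}{ccl}
1&xyzzyx&12,\ 13,\ \{23,14\},\ 24,\ 34\\
2&xyzxyz&23,\ 24,\ 34,\ 14,\ 13,\ 12\\
3&xxyyzz&\{12,34\},\ 13,\ 24,\ 14,\ 23\\
4&xyyzxz&24,\ \{34,12\},\ 23,\ 13,\ 14\\
5&xyxzyz&34,\ 24,\ 12,\ 23,\ 13,\ 14
\end{array}
\]
Rows 1 and 2 are sorting orderings, so by Lemma~\ref{lm:sorting}(ii) it is enough to exclude the other rows. For each of them we give $X\neq0$ and rotations for which all six pivots vanish. Then $\|\cJ X\|_F=\|X\|_F$ by~\eqref{gram}, contrary to (ii). We use~\eqref{rotation} with $\alpha_k=0$, and all angles not mentioned are zero.

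Row 3 is the familiar parallel ordering, cf.~\cite{Han,BH18}. Take $X=E_{14}+E_{41}+E_{23}+E_{32}$, and the angle $\pi/4$ at $13$ and $24$. These two steps turn $X$ into $E_{12}+E_{21}-E_{34}-E_{43}$, and every pivot is zero.

For rows 4 and 5 take $X=E_{14}+E_{41}$. Use the angles $-\pi/4$, $-\pi/4$, $-\arctan\sqrt2$ at $12$, $23$, $13$. Their cosines are at least $1/\sqrt3$. The leading $3\times3$ submatrix stays zero, and $(x_{14},x_{24},x_{34})$ changes as follows:
\[
(1,0,0)\to\Big(\tfrac1{\sqrt2},\tfrac1{\sqrt2},0\Big)\to\Big(\tfrac1{\sqrt2},\tfrac12,\tfrac12\Big)\to\Big(0,\tfrac12,\tfrac{\sqrt3}2\Big).
\]
Since $24$ precedes $12$, $34$ precedes $23$, and $14$ comes last, every pivot is zero.

\smallskip
\emph{The general case.} Property (ii) passes to the restriction of $\cO$ to any four indices. To see this, support $X$ on these indices and take $U_k=I$ for all other pairs. By the first case and Lemma~\ref{lm:sorting}(i), the relation ``lies between'' on any four indices is that of some linear order.

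Choose $a,b$ with the largest number of indices between them. Suppose that a third index $c$ does not lie between them. After exchanging $a$ and $b$ if necessary, $b$ lies between $a$ and $c$. The order on $\{a,x,b,c\}$ shows that every $x$ between $a$ and $b$ also lies between $a$ and $c$. This contradicts the choice of $a,b$. So all other indices lie between $a$ and $b$. The orders on the four-element sets containing $a$ and $b$ now show that $a$ never lies between two indices.

Declare $a$ to be the least index. For other indices put $x\prec y$ if $x$ lies between $a$ and $y$. On any four indices that include $a$, this relation is their linear order starting at $a$. Every triple is contained in such a set. Hence $\prec$ is a linear order, and it induces the given betweenness on all triples. Now (i) follows from Lemma~\ref{lm:sorting}(i).
\end{proof}

Theorem~\ref{tm:char} is a statement about Jacobi operators. It does not assert that the standard method fails to converge under other orderings. Note also that the shift $14,24,34,12,23,13$ of row 4 is, when read backwards and relabelled, a column-wise ordering with permutations. So one sweep is not enough in Theorem~\ref{tm:main}(ii). We do not know whether two sweeps always suffice.

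\subsection{A Jacobi-type process for Hermitian matrices}

The operator bound also applies to transformations that are only asymptotically unitary. The next theorem extends~\cite[Theorem~3.8]{HB} to the new strategies, and its proof follows the argument given there. The block sizes are again arbitrary.

\begin{Theorem}\label{tm:type}
Let $e_1,e_2,\ldots$ be the pivot pairs of a generalized peelable strategy. Let $H^{(k)}=Z_k^*H^{(k-1)}Z_k$, $k\geq1$, be a bounded sequence of Hermitian matrices. Suppose that $Z_k-U_k\to0$, where $U_k$ is unitary and $e_k$-elementary, and has all cosines at least $\nu>0$ for large $k$. If the two off-diagonal blocks of $\Pi_{e_k}H^{(k)}$ tend to zero, then $S(H^{(k)})\to0$.
\end{Theorem}

\begin{proof}
Let $X_k\in\cX$ be the off-diagonal part of $H^{(k)}$. Boundedness gives $H^{(k)}=U_k^*H^{(k-1)}U_k+o(1)$. With the assumption on the pivot blocks, this yields
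\[
X_k=\cR_{e_k}(U_k)X_{k-1}+o(1).
\]
Annihilators have norm at most one, so Theorem~\ref{tm:main}(ii) gives
\[
\|X_{(t+3)M}\|_F\leq\sqrt{\gamma_{n,\nu}}\,\|X_{tM}\|_F+o(1),\qquad t\to\infty.
\]
The upper limit of $\|X_{tM}\|_F$ is finite, and therefore it is zero. For $tM\leq k<(t+1)M$ we have $\|X_k\|_F\leq\|X_{tM}\|_F+o(1)$, which completes the proof.
\end{proof}

\section{An application to the Cholesky--Jacobi method}\label{sec:pgep}

Consider $Ax=\lambda Bx$ with Hermitian $A$ and $B$, where $B$ is positive definite. The element-wise Cholesky--Jacobi method, as described in~\cite[Section~4]{HB}, first scales the pair so that $B^{(0)}$ has unit diagonal. It then forms
\[
A^{(k)}=Z_k^*A^{(k-1)}Z_k,\qquad B^{(k)}=Z_k^*B^{(k-1)}Z_k,\qquad Z_k=C_kU_k.
\]
The elementary matrix $C_k$ comes from a Cholesky factorization and turns the pivot submatrix of $B^{(k-1)}$ into $I_2$. The rotation $U_k$ has $|\phi_k|\leq\pi/4$ and diagonalizes the pivot submatrix of $C_k^*A^{(k-1)}C_k$. Thus both pivots are annihilated, and $B^{(k)}$ keeps its unit diagonal.

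By~\cite[Lemma~4.2]{HB}, under any pivot strategy the sequences $A^{(k)}$ and $B^{(k)}$ are bounded and $Z_k-U_k\to0$. The latter means that $C_k\to I$.

\begin{Theorem}
Let $A$ be Hermitian and $B$ Hermitian positive definite. Under every generalized peelable strategy, the Cholesky--Jacobi method satisfies $B^{(k)}\to I$ and $A^{(k)}\to\Lambda$, where $\Lambda$ is a diagonal matrix of the eigenvalues of $(A,B)$.
\end{Theorem}

\begin{proof}
Theorem~\ref{tm:type} applies to both sequences with $\nu=1/\sqrt2$. Hence $S(A^{(k)})\to0$ and $B^{(k)}\to I$. Congruences preserve the eigenvalues of the pair. So every limit point of $A^{(k)}$ is a diagonal matrix of these eigenvalues, and there are only finitely many limit points.

We have $C_k^*A^{(k-1)}C_k-A^{(k-1)}\to0$. The rotation $U_k$ changes a diagonal entry by at most the modulus of its pivot, which tends to zero. Therefore $A^{(k)}-A^{(k-1)}\to0$. A bounded sequence with finitely many limit points and with increments tending to zero is convergent.
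\end{proof}

\begin{thebibliography}{99}

\bibitem{BH18} E.~Begovi\'c Kova\v{c}, V.~Hari, \emph{Jacobi method for symmetric $4\times4$ matrices converges for every cyclic pivot strategy}, Numer. Algorithms 78 (2018); arXiv:1701.02387.

\bibitem{BH24} E.~Begovi\'c Kova\v{c}, V.~Hari, \emph{Convergence of the complex block Jacobi methods under the generalized serial pivot strategies}, arXiv:2401.00533 (2024).

\bibitem{Drm} Z.~Drma\v{c}, \emph{A global convergence proof for cyclic Jacobi methods with block rotations}, SIAM J. Matrix Anal. Appl. 31 (2009), 1329--1350.

\bibitem{FH} G.~E.~Forsythe, P.~Henrici, \emph{The cyclic Jacobi method for computing the principal values of a complex matrix}, Trans. Amer. Math. Soc. 94 (1960), 1--23.

\bibitem{Han} E.~R.~Hansen, \emph{On cyclic Jacobi methods}, J. Soc. Indust. Appl. Math. 11 (1963), 448--459.

\bibitem{Har25} V.~Hari, \emph{Global and quadratic convergence of the block Jacobi method for Hermitian matrices under the de Rijk pivot strategy}, Electron. Trans. Numer. Anal. 63 (2025), 83--128.

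\bibitem{HB17} V.~Hari, E.~Begovi\'c Kova\v{c}, \emph{Convergence of the cyclic and quasi-cyclic block Jacobi methods}, Electron. Trans. Numer. Anal. 46 (2017), 107--147.

\bibitem{HB} V.~Hari, E.~Begovi\'c Kova\v{c}, \emph{On the convergence of complex Jacobi methods}, arXiv:1810.12720 (2018).

\bibitem{HZ} P.~Henrici, K.~Zimmermann, \emph{An estimate for the norms of certain cyclic Jacobi operators}, Linear Algebra Appl. 1 (1968), 489--501.

\bibitem{Knu} D.~E.~Knuth, \emph{Axioms and Hulls}, Lecture Notes in Computer Science 606, Springer, 1992.

\bibitem{Lu} J.-H.~Lu, \emph{Coordinates on Schubert cells, Kostant's harmonic forms, and the Bruhat--Poisson structure on $G/B$}, Transform. Groups 4 (1999), 355--374.

\bibitem{Naz} L.~Nazareth, \emph{On the convergence of the cyclic Jacobi method}, Linear Algebra Appl. 12 (1975), 151--164.

\bibitem{Pic} D.~Pickrell, \emph{Complex groups and root subgroup factorization}, arXiv:1707.07758 (2017).

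\bibitem{Pre} O.~Pretzel, \emph{On reorienting graphs by pushing down maximal vertices}, Order 3 (1986), 135--153.

\bibitem{SS} G.~Shroff, R.~Schreiber, \emph{On the convergence of the cyclic Jacobi method for parallel block orderings}, SIAM J. Matrix Anal. Appl. 10 (1989), 326--346.

\bibitem{Tsa} M.~J.~Tsatsomeros, \emph{Principal pivot transforms: properties and applications}, Linear Algebra Appl. 307 (2000), 151--165.

\end{thebibliography}

\end{document}
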